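# Secure Lossy Source Coding with a Distortion Constraint at the Eavesdropper Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies secure lossy coding of a finite memoryless source with side information at the legitimate decoder (Bob) and at the eavesdropper (Eve). When secrecy is measured by equivocation, the optimal region has a single-letter form. We show that when it is measured by the distortion of Eve's best estimate, no algorithm computes the region from the source distribution and the distortion measure. Hence no general single-letter characterization with computably bounded auxiliary alphabets and non-strict inequalities exists. This holds even if the rate is unconstrained, both decoders use the same distortion measure, and Eve's side information is less noisy than Bob's. For real-valued reconstructions, it is undecidable whether any code gives Bob a smaller distortion than Eve, even for polynomial distortion measures arbitrarily close to squared error. The alphabets are part of the input in all these results. A binary example with Hamming distortion shows that the known single-letter inner bound is not tight.

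## I. Introduction

Consider a sensor (Alice) that describes its measurements to another node (Bob) over a public noiseless link. A third node (Eve) reads the same message. Each receiver also has its own measurements, correlated with those of Alice. She wants Bob's estimate of the source to be accurate and Eve's to be poor. She has no secret key, so her only resource is the difference between the two side informations.

Villard and Piantanida [1] solved this extension of the Wyner–Ziv problem [2] when secrecy is measured by equivocation. They concluded by asking for the extension in which Alice also maximizes an arbitrary distortion at Eve. That criterion had been studied by Yamamoto [3] for systems with a secret key, and was later developed by Schieler and Cuff [4]. Song, Cuff and Poor [5] took it up in the model of [1]. They gave a single-letter inner bound, proved it tight when Bob's side information is strictly less noisy than Eve's, and left the general case open.

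Whether such problems always have computable solutions is an old question [6]. Negative answers are known for channels with memory [7], [8] and for network coding [9]. Wydaeghe [10] recently obtained one for Gaussian networks from the theorem MIP\* = RE [11], and reviews recent results for memoryless relay and interference channels. These results concern communication rates, and they use either channel memory or several transmitters.

In this paper, we show that the problem raised in [1] has no computable solution. The model has a single encoder, which sees the whole source, and the obstruction involves neither the rate nor the equivocation. It arises already in the first question one would ask about the system: *can Alice make Bob's estimate better than Eve's?* Our instances belong to the class where Eve is less noisy than Bob. There the equivocation problem is solved by plain Wyner–Ziv coding [1, Cor. 4].

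The proof uses one deep external result, the undecidability of subgroup tests due to Bowen, Chapman, Lubotzky and Vidick [12], [13]. Our work is to connect it with source coding, in two steps. First, we build side informations and a distortion measure for which the difference between the two distortions, under any code, is controlled by a prescribed polynomial in the posterior covariances of the source letters. Second, we design the polynomial so that it favors Bob only if those covariances describe a finite permutation action that nearly passes a given test. The converse uses Poisson interpolation, as in the analysis of sparse-graph codes [14]. It also uses the tensor-power positivity behind the Welch bounds and the level-set argument behind Cheeger's inequality.

Section II gives the definitions and main results, and Section III their consequences. The proofs are in Section IV. Section V treats a binary example and Section VI concludes.

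### Notations

We write $x^n=(x_1,\dots,x_n)$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or the cardinality of a set, and $\|C\|$ is the Frobenius norm of a matrix. The standard basis vectors are $\mathbf 1_\alpha$. Markov chains are written $X-Y-Z$. The binary entropy function is $h_2$, and $a\star b=a(1-b)+(1-a)b$. Turing machines are run on the empty input.

## II. Problem Definition and Main Results

### A. Problem Definition

The triples $(A_i,B_i,E_i)$ are i.i.d. with distribution $p(a,b,e)$ on finite sets $\mathcal A\times\mathcal B\times\mathcal E$. Alice, Bob and Eve observe $A^n$, $B^n$ and $E^n$, respectively. A distortion measure $d:\mathcal A\times\hat{\mathcal A}\to[0,d_{\max}]$ is extended to sequences by averaging. The pair $(p,d)$ is a *finite instance* if $\hat{\mathcal A}$ is finite and all values of $p$ and $d$ are rational.

**Definition 1.** An $(n,R)$-code is a map $f$ on $\mathcal A^n$ taking at most $2^{nR}$ values. With $W=f(A^n)$, its distortions are
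$$D_B(f)=\min_g\mathbb E\,d(A^n,g(W,B^n)),\qquad D_E(f)=\min_g\mathbb E\,d(A^n,g(W,E^n)).$$

**Definition 2.** A tuple $(R,D,\Delta,D')\in\mathbb R_+^4$ is *achievable* if, for every $\epsilon>0$, some $(n,R+\epsilon)$-code satisfies
$$D_B(f)\le D+\epsilon,\qquad \tfrac1nH(A^n|W,E^n)\ge\Delta-\epsilon,\qquad D_E(f)\ge D'-\epsilon .$$
The set of achievable tuples is $\mathcal R^*$. Bob's *advantage* is
$$\Gamma=\sup_{\mathcal R^*}\,(D'-D)=\sup_{n,f}\,\big(D_E(f)-D_B(f)\big).$$

Sending $A^n$ in full shows that $\Gamma\ge0$. The projection of $\mathcal R^*$ on $(R,D,\Delta)$ is the region of [1]. Its projection on $(R,D,D')$ is the region studied in [5], with equal distortion measures. Stochastic encoders are allowed in [5], and our converse covers them too.

**Definition 3.** $E$ is *less noisy* than $B$ if $I(U;E)\ge I(U;B)$ whenever $U-A-(B,E)$.

### B. Main Results

**Theorem 1.** There is an algorithm that takes a Turing machine $M$ and a rational $\epsilon\in(0,1)$ and outputs

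- a rational distribution $p(a,b,e)$ on finite alphabets, with $A$ uniform on $\{-1,1\}^k$ for some $k$,
- a polynomial distortion measure $d$ with rational coefficients, with $\hat{\mathcal A}=[-1,1]^k$,
- a rational $\delta>0$,

with the following properties.

1. $E$ is less noisy than $B$, and $(1-\epsilon)|a-x|^2\le d(a,x)\le(1+\epsilon)|a-x|^2$.
2. If $M$ halts, then $\Gamma\ge\delta$. This advantage is obtained by a code that sends only products of pairs of source bits.
3. If $M$ does not halt, then $\Gamma=0$. That is, $D_E(f)\le D_B(f)$ for every encoder, deterministic or stochastic, of any length and rate.

**Theorem 2.** There is an algorithm that takes a Turing machine $M$ and an integer $K\ge2$ and outputs a finite instance, with $\hat{\mathcal A}=\mathcal A$ and $E$ less noisy than $B$, such that
$$\Gamma\ge K\ \text{ if $M$ halts},\qquad \Gamma\le1\ \text{ otherwise}.$$

Thus no algorithm approximates $\Gamma$ for all finite instances, even with a fixed multiplicative error and a fixed additive error together. The alphabets and $d_{\max}$ depend on $M$ and $K$. If $d$ is normalized to $[0,1]$, the gap between the two cases is computable but small.

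## III. Consequences and Special Cases of Interest

### A. Single-Letter Characterizations

By a *computable single-letter characterization* we mean an algorithm that maps each finite instance to finite auxiliary alphabets and finitely many computable continuous functions $\varphi_j$. Their arguments are the tuple $(R,D,\Delta,D')$ and the conditional distribution of the auxiliary variables given $(A,B,E)$. A tuple must be achievable exactly when some conditional distribution makes all $\varphi_j\ge0$.

This covers information inequalities, expected distortions, Markov chains and time sharing. In particular, the characterization in [1] has this form. So does any such formula in a computable number of source letters.

**Corollary 1.** For finite instances, no algorithm halts exactly on the non-achievable rational tuples. Hence $\mathcal R^*$ has no computable single-letter characterization.

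*Proof:* Apply Theorem 2 with $K=4$. Consider the finitely many tuples $(\lceil\log_2|\mathcal A|\rceil,D,0,D+2)$ with integer $0\le D\le\lceil d_{\max}\rceil$. If $M$ halts, one of them is achievable. Otherwise none is. An algorithm as in the statement would therefore recognize the non-halting machines, which is impossible.

Given a computable single-letter characterization, the maximum of $\min_j\varphi_j$ over conditional distributions is a computable real number. It is negative exactly for non-achievable tuples, and a negative sign is detected in finite time. ∎

The proof uses only $\Delta=0$, so it applies to the region of [5] as well. It does not exclude formulas with unbounded auxiliary alphabets, such as those of [15]. Formulas that use strict inequalities and closures, with computably bounded alphabets, are excluded under Schanuel's conjecture, which makes the theory of the real exponential field decidable [16].

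### B. Block Lengths

**Corollary 2.** Among finite instances with $\Gamma>2$, no computable function of the instance bounds the length of the shortest code with $D_E(f)-D_B(f)\ge2$.

*Proof:* Otherwise an exhaustive search would distinguish the two cases of Theorem 2 with $K=3$. ∎

### C. Eve Outputs a List

Expected distortion can be a weak measure of secrecy, since a few extra bits may help Eve greatly [4], [17]. Define $\Gamma_{\rm list}$ as the supremum of $D'-D$ over sequences of codes with the following two properties. Bob's distortion is at most $D$ with probability tending to one. For any list of $2^{o(n)}$ reconstructions computed from $(W,E^n)$, all its members have distortion at least $D'$ with probability tending to one.

**Corollary 3.** For finite instances, $\Gamma_{\rm list}=\Gamma$. Hence Theorem 2 also holds for $\Gamma_{\rm list}$.

*Proof:* Since $d$ is bounded, $\Gamma_{\rm list}\le\Gamma$. Conversely, repeat a fixed code $f$ on many blocks. Bob's distortion converges in probability to $D_B(f)$. Given Eve's observations, the source blocks are independent. The conditional mean distortion of any reconstruction is at least the average of the conditional minimum distortions of the blocks, and this average converges to $D_E(f)$. Hoeffding's inequality and a union bound over the list complete the proof. ∎

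### D. Degraded Side Information and Squared Error

If $B$ is a degraded version of $E$, Eve can simulate Bob, so $\Gamma=0$ for every $d$. If $E$ is less noisy than $B$ and $d$ is exactly squared error on the cube, then again $\Gamma=0$. Indeed, the less noisy order tensorizes and is equivalent to domination of $\chi^2$-divergences [18], and hence of the variances of conditional expectations. So Theorem 1 would be false with "degraded" in place of "less noisy", and also with $\epsilon=0$.

## IV. Proof of Theorems 1 and 2

### A. Subgroup Tests

Let $S$ be a nonempty finite set. Let $\Omega$ be the set of words of length at most $L$, not necessarily reduced, in the letters $s,s^{-1}$ ($s\in S$). It contains the empty word $\emptyset$. An *action* assigns to each $s$ a permutation of a nonempty finite set, and words act by $(ww')\cdot x=w\cdot(w'\cdot x)$. Given a family $\mathcal F$ of subsets of $\Omega$, a point $x$ is *rejected* if
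$$\{w\in\Omega:w\cdot x=x\}\in\mathcal F .$$

**Theorem 3** ([12, Thms. 7.3 and 7.4], [13, Thm. 1.1]). From a Turing machine $M$ one can compute $S$, $L$, $\mathcal F$ and a rational $\lambda>0$ with the following properties. If $M$ halts, some action has no rejected point. Otherwise, in every action at least a fraction $\lambda$ of the points are rejected.

In the language of [12], one computes a subgroup test that has a perfect finitely described strategy if $M$ halts, and has sofic value at most $1-\lambda$ otherwise. To obtain the form above, choose $L$ to cover all words in the test. Let $\mathcal F$ consist of the patterns that fail some challenge of positive probability.

Everything in the next two subsections is computed from $(S,L,\mathcal F,\lambda)$ and $\epsilon$, without knowing whether $M$ halts.

### B. A Polynomial in the Covariances

A source letter has one bit for each *port*. The ports are the words $w\in\Omega$ and two *links* $s_+,s_-$ for each $s\in S$. Thus $k=|\Omega|+2|S|$. We index $k\times k$ matrices by ports $\alpha,\beta$.

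A matrix $C$ with entries in $\{0,\pm1\}$ is *admissible* if:

- **(A1)** $C(\alpha,\beta)=0$ whenever exactly one of $\alpha,\beta$ is a link.
- **(A2)** $C(\alpha,\alpha)\ne0\iff C(w,w)\ne0$, for every link $\alpha$ and word $w$.
- **(A3)** $C(s_+,s_-)\ne0$ implies $C(ws,w)\ne0$ and $C(w,ws^{-1})\neq0$, for every word $w$ of length less than $L$.
- **(A4)** $C(\emptyset,\emptyset)\ne0$ implies $\{w\in\Omega:C(w,\emptyset)\ne0\}\notin\mathcal F$.

An *elementary term of degree $r$* is a function $C\mapsto\sum_zc_z\,q(Cz)$. Here $q$ is a homogeneous integer polynomial of degree $r$, the $c_z$ are integers, and the sum is over finitely many $z\in\mathbb Z^k$.

Let $\Pi_0$ be the sum of the following expressions. In items 2–4 and in (1), each term receives its own even degree $r>4|\Omega|+10$.

1. The difference $\sum_{\alpha,\beta}C(\alpha,\beta)^8-\sum_{\alpha,\beta}C(\alpha,\beta)^{10}$.
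2. For each pair in (A1), the term $C(\alpha,\beta)^r$.
3. For each implication $C(\alpha,\beta)\ne0\Rightarrow C(\alpha',\beta')\neq0$ in (A2) and (A3), the term
$$x_\alpha^{r-4}(x_\alpha^2-x_{\alpha'}^2)^2,\qquad x=C(\mathbf 1_\beta+\mathbf 1_{\beta'}).$$
4. For each $F\in\mathcal F$, the term
$$x_\emptyset^{r-4|\Omega|}\prod_{w\in F}x_w^4\prod_{w\in\Omega\setminus F}(x_\emptyset^2-x_w^2)^2,\qquad x=C\mathbf 1_\emptyset .$$

In item 3, one of the two pairs consists of links and the other of words. So (A1) gives $x_\alpha=C(\alpha,\beta)$ and $x_{\alpha'}=C(\alpha',\beta')$. It follows that $\Pi_0\ge0$ on $[-1,1]^{k\times k}$, with equality exactly at the admissible matrices.

For $s\in S$, put
$$\Pi_s(C)=C(s_+,s_+)^r+C(s_-,s_-)^r-C(s_+,s_-)^r-C(s_-,s_+)^r. \tag{1}$$
This equals $q(C\mathbf 1_{s_+})-q(C\mathbf 1_{s_-})$ for $q(x)=x_{s_+}^r-x_{s_-}^r$. Let $N$ be an even integer larger than all degrees used so far, and define
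$$\Pi(C)=\kappa\Big(\Pi_0(C)+\sum_{s\in S}\Pi_s(C)\Big)-C(\emptyset,\emptyset)^N .$$
The integer $\kappa$ is given by the next proposition, which is proved in Section IV-F.

**Proposition 1.** One can compute a positive integer $\kappa$ such that the following holds if $M$ does not halt. Let $e_{i\alpha}$, for $1\le i\le n$ and all ports $\alpha$, be vectors of norm at most one in a real Hilbert space. Put $C_{ij}(\alpha,\beta)=\langle e_{i\alpha},e_{j\beta}\rangle$. Then
$$\sum_{i,j}\Pi(C_{ij})\ge0 .$$

By construction, $\Pi$ is a sum of elementary terms whose degrees are distinct and form a set $\mathcal D$ of even integers in $[8,N]$:
$$\Pi(C)=\sum_{r\in\mathcal D}\sum_zc_{r,z}\,q_r(Cz). \tag{2}$$

### C. The Distortion Measure and the Side Informations

We place the polynomials $q_r$ in the distortion measure and the weights $c_{r,z}$ in the side informations.

*1) Distortion measure.* For a small rational $\theta>0$, define
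$$\Psi(x)=|x|^2+\theta F(x),\qquad F(x)=|x|^6+\sum_{r\in\mathcal D}\theta^{N+1-r}q_r(x),$$
and let $d$ be the Bregman divergence
$$d(a,x)=\Psi(a)-\Psi(x)-\langle\nabla\Psi(x),a-x\rangle .$$
For small $\theta$, the Hessian of $\Psi$ on $[-1,1]^k$ lies between $2(1-\epsilon)I$ and $2(1+\epsilon)I$. This gives the bounds on $d$ in Theorem 1, for all $a,x$ in the cube.

If $A$ has conditional mean $m$ given an observation $O$, then
$$\mathbb E[d(A,x)|O]=\mathbb E[\Psi(A)|O]-\Psi(m)+d(m,x). \tag{3}$$
So the conditional mean is the best estimate. With $m_i^B=\mathbb E[A_i|W,B^n]$ and $m_i^E=\mathbb E[A_i|W,E^n]$, we obtain
$$D_B(f)-D_E(f)=\frac1n\sum_i\big(\mathbb E\Psi(m_i^E)-\mathbb E\Psi(m_i^B)\big). \tag{4}$$

*2) Side informations.* Define a linear functional $\Lambda$ on polynomials of degree at most $N$ in $z\in\mathbb R^k$. For homogeneous $P$, let
$$\Lambda(P)=\begin{cases}\mathbb E\,P(\xi),\quad \xi\sim\mathcal N(0,I_k),&\deg P=4,\\ \sum_zc_{r,z}P(z),&\deg P=r\in\mathcal D,\\ 0,&\text{otherwise.}\end{cases}$$
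Lagrange interpolation on $\mathcal Z=\{0,\dots,N\}^k$ gives rational weights $\nu(z)$ with $\Lambda(P)=\sum_{z\in\mathcal Z}\nu(z)P(z)$. Write $\nu=\nu_+-\nu_-$ for the positive and negative parts. They have the same total mass, because $\Lambda(1)=0$.

Assume $\theta\le1/(2kN)$. A *$z$-probe* of a letter $a$ returns $(z,\sigma)$, where $\sigma=\pm1$ has probability $(1+\sigma\theta\langle z,a\rangle)/2$. Take a small rational $\tau>0$ such that $\rho=\tau\sum_z\nu_+(z)\le1/2$. Let $A$ be uniform on $\{-1,1\}^k$, and generate $B$ and $E$ independently given $A$:

- $B$ is a $z$-probe with probability $(1-\rho)\tau\nu_-(z)$ for each $z$, and a blank otherwise.
- $E$ is a $z$-probe with probability $(1-\rho)\tau\nu_+(z)$ for each $z$, equals $A$ with probability $\rho^2$, and is a blank with probability $1-\rho$.

*3) The effect of one probe.* Under any distribution of $A^n$, let $m$ and $\mu$ be the means of $A_i$ and $A_j$, and let $C=\operatorname{Cov}(A_i,A_j)$. The case $i=j$ is allowed. Put
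$$u=\theta\langle z,\mu\rangle,\qquad v=\theta Cz .$$
A $z$-probe of $A_j$ returns $\sigma$ with probability $(1+\sigma u)/2$. By Bayes' rule, it moves the mean of $A_i$ to $m+\sigma v/(1+\sigma u)$. For a polynomial $H$, define
$$G_H(m,\mu,C)=\sum_z\nu(z)\left[\sum_{\sigma=\pm1}\frac{1+\sigma u}2\,H\Big(m+\frac{\sigma v}{1+\sigma u}\Big)-H(m)\right].$$
This compares the gain from one of Eve's probes with the gain from one of Bob's.

**Proposition 2.** For all $\theta$ below a computable positive threshold, all $m,\mu\in[-1,1]^k$ and all $C\in[-1,1]^{k\times k}$,
$$G_\Psi(m,\mu,C)\ge G_\Psi(0,0,C)=\theta^{N+2}\,\Pi(C),\qquad G_{|\cdot|^2}(m,\mu,C)\ge0 .$$

*Proof:* Below, $c$ denotes computable constants independent of $\theta,m,\mu,C$. Put $X=|\mu|\,\|C\|$ and $Y=|m|\,\|C\|^2$. Note that $|u|\le1/2$, $|u|\le c\theta|\mu|$ and $|v|\le c\theta\|C\|$.

Write $H(m+x)=\sum_lH_l(m;x)$, with $H_l$ homogeneous of degree $l$ in $x$. Then
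$$G_H=\sum_z\nu(z)\sum_{l\ge2}b_l(u)H_l(m;v),\qquad b_l(u)=\frac{(1+u)^{1-l}+(-1)^l(1-u)^{1-l}}2 .$$

*The quadratic part.* We have $b_2(u)=1+u^2+u^4/(1-u^2)$. The first summand contributes nothing, since $\Lambda$ vanishes in degree two. The second contributes
$$\theta^4\,\mathbb E\big[|C\xi|^2\langle\xi,\mu\rangle^2\big]=\theta^4\big(X^2+2|C\mu|^2\big).$$
The third contributes at most $c\theta^6X^2$ in absolute value. Hence
$$G_{|\cdot|^2}\ge\theta^4(1-c\theta^2)X^2, \tag{5}$$
which proves the second claim.

*Dependence of $G_F$ on $\mu$.* Since $F$ is even, $F_l(-m;x)=(-1)^lF_l(m;x)$. Its coefficients are bounded uniformly in $\theta$. Also $b_l(-u)=(-1)^lb_l(u)$. For even $l$ this gives
$$|b_l(u)-1|\le cu^2,\qquad |F_l(m;x)|\le c|x|^l,\qquad |F_l(m;x)-F_l(0;x)|\le c|m|^2|x|^l .$$
For odd $l$ it gives $|b_l(u)|\le c|u|$ and $|F_l(m;x)|\le c|m||x|^l$. Summing over even $l\ge2$ and odd $l\ge3$ yields
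$$|G_F(m,\mu,C)-G_F(m,0,C)|\le c\theta^4(X^2+XY). \tag{6}$$

*Dependence of $G_F$ on $m$.* At $\mu=0$,
$$G_F(m,0,C)=\sum_{l\ge2\text{ even}}\theta^l\,\Lambda\big(z\mapsto F_l(m;Cz)\big).$$
The term $l=2$ vanishes. The part of $|m+x|^6$ of degree four in $x$ is $3|m|^2|x|^4+12\langle m,x\rangle^2|x|^2$. The polynomials $q_r$ contribute at most $c\theta|m|^2|x|^4$ in absolute value to $F_4(m;x)$. Since $\mathbb E|C\xi|^4\ge\|C\|^4$, the term $l=4$ is at least $2\theta^4Y^2$ for small $\theta$.

In the terms $l\ge6$, replacing $m$ by zero costs at most $c\theta^6Y^2$. At $m=0$ these terms sum to $\theta^{N+1}\Pi(C)$, by (2) and because $\Lambda$ vanishes in degree six. Thus, for small $\theta$,
$$G_F(m,0,C)\ge\theta^4Y^2+\theta^{N+1}\Pi(C). \tag{7}$$
The same computation gives $G_\Psi(0,0,C)=\theta^{N+2}\Pi(C)$.

Combining (5)–(7), for small $\theta$ we get
$$G_\Psi(m,\mu,C)-\theta^{N+2}\Pi(C)\ge\theta^4\big(\tfrac12X^2-c\theta XY+\theta Y^2\big).$$
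The right side is nonnegative once $c^2\theta\le2$. ∎

We now fix $\theta$. The last parameter, $\tau$, is fixed in the next subsection.

### D. Proof of Achievability

Suppose that $M$ halts, and take an action on $\{1,\dots,n\}$ with no rejected point.

*1) Encoding.* Partition the bit positions $(i,\alpha)$ into classes. Two word positions $(i,w)$ and $(j,w')$ share a class when $w\cdot i=w'\cdot j$. The other classes are the pairs $\{(i,s_+),(s\cdot i,s_-)\}$. Each class has at most $k$ elements. Alice sends the product of every two bits that share a class.

Given $W$, each class carries one uniform bit, independently of the other classes, and its members equal this bit up to known signs. So each $A_i$ has conditional mean zero. The matrix $C_{ij}=\operatorname{Cov}(A_i,A_j|W)$ has entry $\pm1$ where the two positions share a class, and $0$ elsewhere.

*2) The value of the polynomial.* Every $C_{ij}$ is admissible:

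- (A1) holds because no class mixes words and links.
- (A2) holds because each diagonal entry is nonzero exactly when $i=j$.
- (A3) holds because $C_{ij}(s_+,s_-)\neq0$ means $j=s\cdot i$.
- (A4) holds because $i$ is not rejected.

Moreover, $\sum_{i,j}\Pi_s(C_{ij})=n+n-n-n=0$ and $\sum_{i,j}C_{ij}(\emptyset,\emptyset)^N=n$. Therefore
$$\sum_{i,j}\Pi(C_{ij})=-n. \tag{8}$$

*3) Distortions at Bob and Eve.* Let $J_1(i)$ be the set of letters that share a class with letter $i$, including $i$ itself. Let $J_2(i)=\bigcup_{j\in J_1(i)}J_1(j)$, so that $|J_2(i)|\le k^4$.

Fix a receiver. Which observations are blank, and which probes are used, is independent of $A^n$. Outside an event of probability $O(\tau^2)$, at most one observation in $J_2(i)$ is not blank, and it is a probe.

If all observations in $J_1(i)$ are blank, the posterior mean of $A_i$ is zero. Suppose instead that the only non-blank observation in $J_2(i)$ is a $z$-probe of a letter $j\in J_1(i)$. The other observed letters then share no class with $i$ or $j$, so the posterior mean is $\pm\theta C_{ij}z$. This case has probability $\tau\nu_+(z)+O(\tau^2)$ for Eve and $\tau\nu_-(z)+O(\tau^2)$ for Bob.

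The function $\Psi$ is even and vanishes at zero, and $C_{ij}=0$ for $j\notin J_1(i)$. Hence
$$\mathbb E\Psi(m_i^E)-\mathbb E\Psi(m_i^B)=\tau\,\mathbb E\sum_jG_\Psi(0,0,C_{ij})+O(\tau^2).$$
The implied constant is computable, and depends neither on $n$ nor on the action. By (4), (8) and Proposition 2,
$$D_E(f)-D_B(f)=\tau\theta^{N+2}+O(\tau^2).$$
We can thus fix $\tau$ in advance so that this is at least $\delta=\tau\theta^{N+2}/2$. This proves property 2 of Theorem 1.

### E. Proof of Converse

*1) Poisson channels.* For $t\in[0,1]$, let $Y_t$ be the output of the following channel. For each $z$ independently, it performs a Poisson number of independent $z$-probes of $A$, with mean $\tau\big(t\nu_+(z)+(1-t)\nu_-(z)\big)$.

This channel performs no probe with probability $e^{-\rho}\ge1-\rho$, and exactly one with probability $\rho e^{-\rho}\ge\rho(1-\rho)$. So $B$ is a degraded version of $Y_0$, obtained by discarding observations. Also $Y_1$ is a degraded version of $E$. Indeed, $Y_1$ is a mixture of a blank with weight $1-\rho$, a single probe with weight $\rho(1-\rho)$, and some other channel with weight $\rho^2$. Eve can simulate that last channel when she sees $A$.

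We use the standard identity
$$\frac{d}{dx}\,\mathbb E\,\phi(P_x)=\mathbb E\big[\phi(P_x+1)-\phi(P_x)\big], \tag{9}$$
where $P_x$ is Poisson with mean $x$ and $\phi$ is bounded.

*2) Distortions at Bob and Eve.* Suppose that $M$ does not halt. Let $W$ be the output of any encoder, possibly stochastic. Let $m_i$ and $C_{ij}$ be the conditional means and covariances of the source letters given $(W,Y_t^n)$, and put $\Phi(t)=\sum_i\mathbb E\Psi(m_i)$. Then
$$\Phi'(t)\overset{(a)}=\tau\,\mathbb E\sum_{i,j}G_\Psi(m_i,m_j,C_{ij})\overset{(b)}\ge\tau\theta^{N+2}\,\mathbb E\sum_{i,j}\Pi(C_{ij})\overset{(c)}\ge0,$$
where

- step (a) applies (9) to the number of $z$-probes of letter $j$, for each $j$ and $z$,
- step (b) is Proposition 2,
- step (c) is Proposition 1, applied to the centered bits $A_i(\alpha)-m_i(\alpha)$ in $L^2$ of the posterior distribution.

Convexity of $\Psi$ and the two degradation relations now give
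$$\sum_i\mathbb E\Psi(m_i^B)\le\Phi(0)\le\Phi(1)\le\sum_i\mathbb E\Psi(m_i^E).$$
By (4), $D_E(f)\le D_B(f)$. This is property 3.

*3) Eve is less noisy.* This step holds for every $M$. Measuring entropy in nats, define
$$\psi(\mu)=-\sum_z\nu(z)\,h_2\Big(\frac{1+\theta\langle z,\mu\rangle}2\Big).$$
Its second derivative in a direction $x\in[-1,1]^k$ is $\sum_z\nu(z)\theta^2\langle z,x\rangle^2/(1-u^2)$. This equals $G_{|\cdot|^2}(0,\mu,C)$ for a matrix $C$ whose only nonzero row is $x$. So $\psi$ is convex by Proposition 2. If $U-A-Y_t$, then (9) and Jensen's inequality give
$$\frac d{dt}I(U;Y_t)=\tau\,\mathbb E\big[\psi(\mathbb E[A|U,Y_t])-\psi(\mathbb E[A|Y_t])\big]\ge0 .$$
Thus $I(U;B)\le I(U;Y_0)\le I(U;Y_1)\le I(U;E)$, which completes property 1.

### F. Proof of Proposition 1

From vectors with $\sum_{i,j}\Pi(C_{ij})<0$, we construct an action that rejects less than a fraction $\lambda$ of its points. Many indices may carry nearly identical vectors, so we first group the indices into clusters.

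Let $\eta>0$ be a small rational. All implied constants below are computable from $|S|$, $L$ and $N$. Put $\operatorname{dist}(e,e')=\min(|e-e'|,|e+e'|)$, which satisfies the triangle inequality. Call a number *large* if its modulus is at least $1-\eta$. For vectors in the unit ball,
$$\langle e,e'\rangle\text{ large}\ \Longrightarrow\ \operatorname{dist}(e,e')\le\sqrt{2\eta}\ \text{ and }\ |e|,|e'|\ge1-\eta, \tag{10}$$
$$|e|\ge1-\eta\ \Longrightarrow\ |\langle e,e'\rangle|\ge1-2\eta-\operatorname{dist}(e,e'). \tag{11}$$

*1) Choice of $\kappa$.* Call an ordered pair $(i,j)$ *clean* if $C_{ij}$ is at entrywise distance less than $\eta$ from an admissible matrix, and *dirty* otherwise. In a clean pair, each entry is either large or of modulus less than $\eta$. Conditions (A1)–(A4) then hold with "large" in place of "nonzero".

The matrices in $[-1,1]^{k\times k}$ at distance at least $\eta$ from all admissible ones form a finite union of closed rational boxes, on which $\Pi_0>0$. So we can compute a rational lower bound $c_\eta>0$ for $\Pi_0$ there. Also, an entry $x$ that is not large satisfies $x^8\le(x^8-x^{10})/\eta$. Take an integer
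$$\kappa\ge\eta^{-2}\big(c_\eta^{-1}+\eta^{-1}\big).$$

Suppose that $\sum_{i,j}\Pi(C_{ij})<0$, and put $Q=\sum_{i,j}C_{ij}(\emptyset,\emptyset)^N$. With $r$ the degree of $\Pi_s$, define
$$V_s^{\pm}=\sum_ie_{i,s_\pm}^{\otimes r},\qquad\text{so that}\qquad\sum_{i,j}\Pi_s(C_{ij})=|V_s^+-V_s^-|^2\ge0 .$$
Then $Q>0$, and each of the following is at most $\eta^2Q$:

- the number of dirty pairs,
- the sum of the eighth powers of all entries of all $C_{ij}$ that are not large,
- each quantity $|V_s^+-V_s^-|^2$.

Let $T_i$ be the set of $j$ such that $(i,j)$ is clean and $C_{ij}(\emptyset,\emptyset)$ is large, and let $t_i=|T_i|$. By (A2), any other diagonal entry defines the same set. Thus, for every port $\alpha$ and even $r\in[8,N]$,
$$\sum_{i,j}C_{ij}(\alpha,\alpha)^r=(1+O(\eta))\sum_it_i+O(\eta^2)Q .$$
Taking first $\alpha=\emptyset$ and $r=N$, we conclude that
$$\sum_it_i=(1+O(\eta))Q,\qquad\sum_{i,j}C_{ij}(\alpha,\alpha)^r=(1+O(\eta))Q. \tag{12}$$

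*2) Clusters.* Call $i$ *typical* if $t_i>0$ and at most $\eta t_i$ of the pairs $(i,j)$ are dirty. The other indices contribute at most $\eta Q$ to $\sum_it_i$. Choose a maximal set $\mathcal X$ of typical indices whose sets $T_x$ are pairwise disjoint.

For $x\in\mathcal X$, let $U_x$ be the set of $j$ with $\operatorname{dist}(e_{x\alpha},e_{j\alpha})\le1/2$ for some $\alpha$. By (10) and (11), such a $j$ has $|C_{xj}(\alpha,\alpha)|\ge\eta$. So either $j\in T_x$ or $(x,j)$ is dirty, and
$$|U_x\setminus T_x|\le\eta t_x. \tag{13}$$
It follows that
$$\operatorname{dist}(e_{x\alpha},e_{y\alpha})>1/4\quad\text{for all distinct }x,y\in\mathcal X\text{ and all }\alpha. \tag{14}$$
Otherwise $T_y\subset U_x$ and $T_x\subset U_y$. Disjointness and (13) would then give $t_y\le\eta t_x\le\eta^2t_y$, which is false.

Put $Q'=\sum_{x\in\mathcal X}t_x^2$ and $T=\bigcup_{x\in\mathcal X}T_x$. If $i$ is typical, then $T_i$ meets some $T_x$ by maximality. By (10), both $i$ and all members of $T_i$ then lie in $U_x$. Hence
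$$\sum_{i\text{ typical}}t_i\le\sum_{x\in\mathcal X}|U_x|^2\le(1+\eta)^2Q',$$
and so $Q'\ge(1-O(\eta))Q$.

On the other hand, $|C_{ij}(\alpha,\alpha)|\ge1-O(\sqrt\eta)$ whenever $i$ and $j$ lie in the same $T_x$. These pairs contribute at least $(1-O(\sqrt\eta))Q'$ to the second sum in (12), whose terms are nonnegative. Therefore
$$Q'=(1+O(\sqrt\eta))Q,\qquad\sum_{i,j\notin T}C_{ij}(\alpha,\alpha)^r=O(\sqrt\eta)\,Q. \tag{15}$$

*3) Arrows between clusters.* Fix $s$, and let $r$ be the degree of $\Pi_s$. By (12) and the bound on $|V_s^+-V_s^-|$, we have $\langle V_s^+,V_s^-\rangle\ge(1-O(\eta))Q$. By (15), deleting the indices outside $T$ changes each of $V_s^\pm$ by a vector of norm $O(\eta^{1/4})\sqrt Q$. Hence
$$\sum_{i,j\in T}C_{ij}(s_+,s_-)^r\ge(1-O(\eta^{1/4}))Q' .$$

For $x,y\in\mathcal X$, draw an *$s$-arrow* $x\to y$ if some clean pair $(i,j)\in T_x\times T_y$ has $C_{ij}(s_+,s_-)$ large. Dirty pairs and entries that are not large contribute $O(\eta^2)Q$ to the last sum. So
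$$\sum_{x\to y}t_xt_y\ge(1-O(\eta^{1/4}))Q'. \tag{16}$$
By (A3) and (10), every $s$-arrow $x\to y$ and every word $w$ of length less than $L$ satisfy
$$\operatorname{dist}(e_{x,s_+},e_{y,s_-}),\quad \operatorname{dist}(e_{x,ws},e_{y,w}),\quad \operatorname{dist}(e_{x,w},e_{y,ws^{-1}})\ \le\ 3\sqrt{2\eta}. \tag{17}$$
By (14) and the first of these bounds, each point has at most one outgoing and one incoming $s$-arrow. Then (16) gives
$$\sum_{x\to y}(t_x-t_y)^2\le2Q'-2\sum_{x\to y}t_xt_y=O(\eta^{1/4})Q'.$$
Since $\min(t_x,t_y)^2\ge t_xt_y-t_x|t_x-t_y|$, the Cauchy–Schwarz inequality yields
$$\sum_{x\to y}\min(t_x,t_y)^2\ge(1-O(\eta^{1/8}))Q'. \tag{18}$$

*4) An action on a level set.* For integers $h\ge1$, let $\mathcal X_h=\{x\in\mathcal X:t_x^2\ge h\}$. Summed over $h$, the sizes $|\mathcal X_h|$ give $Q'$, and the numbers of $s$-arrows inside $\mathcal X_h$ give the left side of (18). So some nonempty $\mathcal X_h$ satisfies
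$$\sum_{s\in S}\big(|\mathcal X_h|-\#\{s\text{-arrows inside }\mathcal X_h\}\big)=O(\eta^{1/8})\,|\mathcal X_h| .$$
For each $s$, extend the $s$-arrows inside $\mathcal X_h$ to a permutation of $\mathcal X_h$. This defines an action.

Call $x\in\mathcal X_h$ *regular* if, for every $w\in\Omega$, the path from $x$ to $w\cdot x$ uses only original arrows, forwards or backwards. Each word acts bijectively, so all but a fraction $O(\eta^{1/8})$ of the points are regular. For regular $x$, applying (17) along the path gives
$$\operatorname{dist}(e_{x,w},e_{w\cdot x,\emptyset})\le3L\sqrt{2\eta}\qquad(w\in\Omega). \tag{19}$$

Let $x$ be regular and pick $j\in T_x$. If $w\cdot x=x$, then (19) and (10) put $e_{x,w}$ within distance $O(\sqrt\eta)$ of $e_{j,\emptyset}$. Since $(x,j)$ is clean, (11) shows that $C_{xj}(w,\emptyset)$ is large. Conversely, if this entry is large, then $\operatorname{dist}(e_{w\cdot x,\emptyset},e_{x,\emptyset})=O(\sqrt\eta)$, and (14) gives $w\cdot x=x$. Hence
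$$\{w:w\cdot x=x\}=\{w:C_{xj}(w,\emptyset)\text{ is large}\}.$$
By (A4), this set is not in $\mathcal F$.

So no regular point is rejected, and the rejected fraction is $O(\eta^{1/8})$. We can compute $\eta$ so that this is less than $\lambda$ and all the estimates above apply. This contradicts Theorem 3. Proposition 1 follows, and with it Theorem 1. ∎

### G. Proof of Theorem 2

Apply Theorem 1 with $\epsilon=1/2$. Restrict the reconstructions to a finite rational grid $\mathcal G\subset[-1,1]^k$ such that every point of the cube is within squared distance $\delta/(2K+2)$ of $\mathcal G$. By (3), each of $D_B(f)$ and $D_E(f)$ increases by at most $\delta/(K+1)$, for every encoder. Multiply $d$ by $(K+1)/\delta$. The advantage is now at least $K$ if $M$ halts. Otherwise it is at most $1$, even for stochastic encoders.

To obtain $\hat{\mathcal A}=\mathcal A$, replace the source by $(A,Z)$, where $Z$ is uniform on $\mathcal G$ and independent of $(A,B,E)$. Let the distortion between $(a,z)$ and $(a',x)$ be $d(a,x)$. An encoder of the new source is a stochastic encoder of $A^n$, so both bounds persist. The less noisy relation is unchanged. ∎

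## V. Application Example: Binary Source with BSC and BEC Side Informations

The codes of Section IV-D turn the source into short repetition codes that neither receiver decodes reliably. This mechanism is already useful for a binary source.

Let $A$ be uniform on $\{-1,1\}$ and let $d$ be the Hamming distortion. Bob observes $A$ through a binary symmetric channel with crossover probability $p=2/5$. Eve observes it through a binary erasure channel with erasure probability $\varepsilon=19/20$.

The inner bound of [5, Thm. 1] uses auxiliary variables $U-V-A-(B,E)$ with $R>I(V;A|B)$ and $I(V;B|U)>I(V;E|U)$. Bob's distortion is that of an estimate from $(V,B)$, and Eve's is that of the best estimate from $(U,E)$.

**Proposition 3.** In this example, every point of that inner bound satisfies $D'\le\frac{19}{16}D$, even if its strict inequalities are relaxed and time sharing is allowed. A code of length three violates this inequality.

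*Proof:* Let $\phi(q)=(1-\varepsilon)h_2(q)-h_2(q\star p)$. In nats,
$$\phi''(q)\le\frac{(1-2p)^2-(1-\varepsilon)}{q(1-q)}<0 .$$
Put $q_U=\Pr\{A=1|U\}$ and $q_V=\Pr\{A=1|V\}$, so that $q_U=\mathbb E[q_V|U]$. Then
$$I(V;E|U)-I(V;B|U)=\mathbb E\phi(q_U)-\mathbb E\phi(q_V).$$
By strict concavity, Eve is less noisy than Bob, and $I(V;B|U)\ge I(V;E|U)$ forces $q_V=q_U$ almost surely.

Let $b=\min(q_U,1-q_U)$. Bob's smallest error probability is $\mathbb E\min(b,p)$, and Eve's is $\varepsilon\,\mathbb Eb$. Since $b\le\min(b,p)/(2p)$, we get $D'\le\varepsilon D/(2p)=\frac{19}{16}D$. This linear inequality is preserved by time sharing.

Now let Alice send $(A_1A_2,A_1A_3)$. Each receiver then has three independent observations of one uniform bit. So
$$D_B(f)=3p^2-2p^3=0.352,\qquad D_E(f)=\varepsilon^3/2=0.4286875,$$
whereas $\frac{19}{16}\cdot0.352=0.418$. ∎

## VI. Summary and Discussions

Adding a distortion constraint at the eavesdropper turns the single-letter problem of [1] into one with no general algorithmic solution. This holds with unlimited rate, a common distortion measure and an eavesdropper who is less noisy than the legitimate decoder. The reason is that a letter-by-letter distortion can depend on the pattern of dependence that the message creates among the source letters. Optimizing over these patterns is at least as hard as deciding which local structures finite permutation actions can have.

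Our results concern algorithms that must work for all instances. They do not exhibit one fixed source whose region is noncomputable, and they leave open approximation to a fixed accuracy when $d_{\max}=1$. They also do not settle the cases of Hamming distortion or of lossless reconstruction at Bob. For Hamming distortion, Proposition 3 shows that any solution must go beyond the inner bound of [5].
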